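# How Many Errors Does It Take to Reconcile the Axioms of Anomaly Detection?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wyke and Urner proved that no distance-based anomaly detection method satisfies Scale Invariance, Richness and Consistency. Their theorem requires all three axioms to hold exactly, so it leaves open whether a few mislabelled points remove the conflict. We show that they do not, and determine how many are needed up to a constant factor.

On $n$ points, suppose that scalings and consistent transformations may change $t$ labels, and that every set of at most $n/2$ outliers must be attainable up to $r$ labels. As $N=n/(t+1)$ grows, the least feasible $r$ is $\Theta(\log\log N)$. In particular, any fixed error in Richness forces a violation of Scale Invariance or Consistency on a constant fraction of the data. For methods that draw a random seed before seeing the data, and need to attain each set only with probability $1/2$, the least feasible $r$ is $(1+o(1))\log_2\log_2N$. The methods achieving these bounds also satisfy the Exile axiom. They depend on the order of the points, which we show to be unavoidable.

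## 1 Introduction

### 1.1 Background

An anomaly detection method usually has no labels against which it can be tested. One can instead ask which general requirements it meets. Wyke and Urner [15, 16] proposed several such requirements for methods that select outliers on the basis of pairwise distances.

- *Scale Invariance* says that the unit of measurement is irrelevant.
- *Richness* says that any set of at most half of the points can be made the set of outliers.
- *Consistency* says that the output is kept when inliers approach each other and outliers recede.

Their main theorem [15, Theorem 1] states that no method has all three properties.

The proof exhibits a conflict about the label of a single point. A user with a large dataset might accept one wrong label, or ten. It is therefore natural to ask whether the impossibility survives when each axiom is granted a budget of errors, and how large the budgets must be before it disappears.

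### 1.2 Paper Organization

- Section 2 discusses earlier work and credits the ideas we use.
- Section 3 defines the relaxed axioms and proves the lower and upper bounds.
- Section 4 summarizes the results and lists what remains open.

### 1.3 Theory

We allow $t$ changed labels in Scale Invariance and Consistency, and $r$ wrong labels in Richness. The theorem of [15] is the case $t=r=0$. Throughout, $N=n/(t+1)$, and logarithms are to base 2 unless indicated.

Theorem 1 shows that the relaxed axioms are still incompatible unless
$$r\ \ge\ \log\log N-\log\log\log N-O(1).$$
This holds for randomized methods, for data on the real line, and when Richness is required only for sets of at most a fixed small fraction of the points.

Theorem 2 shows that this bound has the right order. For $N>16$, a deterministic method satisfies the relaxed axioms with $r\le 1.9\log\log N+8$. For large $N$, a randomized method satisfies them with $r=\log\log N+O(\log\log\log N)$, which matches the leading constant of the lower bound. For example, on up to $2^{30}$ points, exact Scale Invariance, exact Consistency and Exile are compatible with Richness up to 14 labels.

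For $t=0$, the underlying combinatorial statement is that the least covering radius of an antichain of subsets of an $n$-element set is $\Theta(\log\log n)$.

## 2 Related Work

### 2.1 Axiomatic analysis

The closest work is that of Wyke and Urner [15, 16], who adapted Kleinberg's clustering axioms [8] to anomaly detection. Kleinberg also showed that the range of a scale-invariant, consistent clustering function is an antichain of partitions. Conversely, he realized antichains by minimizing a sum of within-cluster distances. Our Lemma 3 and Observation 6 adapt these two arguments to outlier sets with errors. They reduce our question to one about set families, and our main contribution is the solution of that problem.

For clustering, the impossibility has been avoided by axiomatizing quality measures [3], fixing the number of clusters [17], restricting the admissible transformations [13], and returning hierarchies [9]. Axioms for anomaly scores, as opposed to outlier sets, appear in [10]. We keep the inputs, outputs and transformations of [15], and only count wrong labels. We know of no earlier bounds for this relaxation.

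### 2.2 Antichains and codes

Antichains with large minimum distance were studied in [7]. We need the covering counterpart, for which we found no earlier treatment.

Our lower bound uses a random chain, as in Lubell's proof of Sperner's theorem [11]. It also uses a standard second-moment estimate for spread families, of the kind behind robust sunflower lemmas [1, 12].

Our deterministic construction starts from Berger's idea of recording the size of a set in check bits [4], which on its own gives an error of order $\log n$. We combine it recursively with syndromes of Hamming codes [6]. Our randomized construction uses Talagrand's random terms [14]. Attaching information to a uniquely satisfied term is a technique from monotonicity testing [2, 5]. All the facts we need are proved below.

## 3 Theory

### 3.1 Setup

#### 3.1.1 Notation and basic definitions

We fix $n\ge4$ distinct data points and identify them with $[n]=\{1,\dots,n\}$. An *anomaly detection method* $f$ maps each metric $d$ on $[n]$ to a set $f(d)\subseteq[n]$ of outliers. The *range* of $f$ is the family of its outputs. Two sets $A$ and $B$ are *within* $r$ of each other if $|A\triangle B|\le r$.

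For $A\subseteq[n]$, the *inlier pairs* of $A$ are the pairs of distinct points that both lie outside $A$.

**Definition 1** (Consistent transformation). *A metric $d'$ is an $A$-consistent transformation of $d$ if $d'\le d$ on the inlier pairs of $A$ and $d'\ge d$ on all other pairs.*

**Definition 2** (Covering and gap). *A family $\mathcal F$ of subsets of $[n]$ is said to $r$-cover a set $X$ if some member of $\mathcal F$ is within $r$ of $X$. The gap of $\mathcal F$ is*
$$\operatorname{gap}(\mathcal F)=\max\{|B\setminus A| \;:\; A,B\in\mathcal F,\ A\subseteq B\}.$$

The antichains are exactly the families of gap $0$.

#### 3.1.2 Axioms with errors

Let $t,r\ge0$ be integers.

1. **Scale Invariance** ($\mathrm{SI}_t$). For all $d$ and all $\alpha>0$, the set $f(\alpha d)$ is within $t$ of $f(d)$.
2. **Richness** ($\mathrm R_r$). The range of $f$ $r$-covers every $X\subseteq[n]$ with $|X|\le n/2$.
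3. **Consistency** ($\mathrm C_t$). If $d'$ is an $f(d)$-consistent transformation of $d$, then $f(d')$ is within $t$ of $f(d)$.
4. **Exile** (E). If $\min_{i\ne e}d(e,i)>\max_{i,j\ne e}d(i,j)$, then $e\in f(d)$.
5. **Permutation Invariance** (PI). Permuting the indices of the distance matrix permutes the output in the same way.

With subscript $0$, the first three are the axioms (SI), (R) and (C) of [15].

**Definition 3** (Randomized method). *A randomized method is a finitely supported distribution over methods. It satisfies $(\mathrm{SI}_t)$, $(\mathrm C_t)$ or (E) if every method in its support does. It satisfies $(\mathrm R_r)$ with confidence $\beta$ if, for each $X$ with $|X|\le n/2$, the range $r$-covers $X$ with probability at least $\beta$.*

### 3.2 Relationships between the Axioms

Subsection 3.2.1 proves the impossibility result. Subsection 3.2.2 states the matching possibility result, which is proved in the remaining subsections.

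#### 3.2.1 Inconsistency of ($\mathrm{SI}_t$), ($\mathrm R_r$) and ($\mathrm C_t$) for small $r$

Outliers are usually rare, so we allow Richness to be restricted to sets of size at most $n/g$. The axiom ($\mathrm R_r$) corresponds to $g=2$.

**Theorem 1.** *Let $r\ge1$ and $g\ge2$ be integers, and put*
$$M=\bigl(g^2\,2^{3r+13}\bigr)^{2^r}.$$
*Suppose that a deterministic or randomized method satisfies $(\mathrm{SI}_t)$ and $(\mathrm C_t)$. Suppose also that each $X$ with $|X|\le n/g$ is $r$-covered by its range with probability at least $1/2$. Then*
$$\frac n{t+1}<gM.$$
*In particular, for fixed $g$ and $N\to\infty$, we have $r\ge\log\log N-\log\log\log N-O(1)$.*

The proof uses three lemmas. The first one removes the distances from the problem.

**Lemma 3.** *If $f$ satisfies $(\mathrm{SI}_t)$ and $(\mathrm C_t)$, then its range has gap at most $3t$.*

*Proof.* Let $f(d_A)=A$ and $f(d_B)=B$ with $A\subseteq B$. Choose $0<a\le b$ so that all distances between distinct points under $d_A$ and $d_B$ lie in $[a,b]$.

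Place the points on the real line, first those of $[n]\setminus B$, then those of $B\setminus A$, and then those of $A$. Let the distance from a point to its predecessor be $a^2/(n^2b)$, $a/n$ or $b$, according to which of these three groups contains the point. Call the resulting metric $d$.

Under $d$, the inlier pairs of $A$ have distance at most $a$ and all other pairs have distance at least $b$. Hence $d$ is an $A$-consistent transformation of $d_A$.

Scaling by $\alpha=nb/a$ changes the three spacings to $a/n$, $b$ and $nb^2/a$. Under $\alpha d$, the inlier pairs of $B$ therefore have distance at most $a$ and all other pairs have distance at least $b$. Hence $\alpha d$ is a $B$-consistent transformation of $d_B$.

Consecutive sets in the sequence $A,\ f(d),\ f(\alpha d),\ B$ are thus within $t$ of each other. □

Call a list $Q_1,\dots,Q_u$ of subsets of $[n]$, with repetitions allowed, *$\kappa$-spread* if each nonempty set $L$ is contained in at most $u\kappa^{-|L|}$ of its entries.

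**Lemma 4.** *Order $[n]$ uniformly at random and condition on the sequence of the first $x$ points. Let $y,\lambda,r,u$ be positive integers with $x+\lambda y\le n$. Let $Q_1,\dots,Q_u$ be a fixed $\kappa$-spread list of sets of size at most $r$, where $\kappa\ge 8rn/y$. Then, with probability at least $1-(3/4)^\lambda$, some $Q_a$ is contained in the first $x+\lambda y$ points.*

*Proof.* Reveal the next points in $\lambda$ batches of size $y$. It suffices to show that, given the past, each batch completes some $Q_a$ with probability at least $1/4$. Remove the points already revealed from all the $Q_a$. The list remains $\kappa$-spread.

Let $W$ contain each unrevealed point independently with probability $p=y/(4n)$, and put
$$Z=\sum_a p^{-|Q_a|}\,\mathbf 1[Q_a\subseteq W].$$
Then $\mathbb EZ=u$, and
$$\mathbb EZ^2=\sum_{a,b}p^{-|Q_a\cap Q_b|}\le\sum_a\sum_{L\subseteq Q_a}p^{-|L|}\,u\kappa^{-|L|}\le u^2\Bigl(1+\frac1{\kappa p}\Bigr)^r\le u^2e^{1/2},$$
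because $\kappa p\ge2r$. By the Cauchy–Schwarz inequality, $\Pr[Z>0]\ge e^{-1/2}>1/2$. By Markov's inequality, $\Pr[|W|>y]\le1/4$.

We can generate the batch by extending $W$ uniformly to size $y$ if $|W|\le y$, and by drawing it afresh otherwise. The batch then contains some $Q_a$ with probability at least $1/4$. □

The next lemma is the core of the argument. We approximate the sets of a random chain by members of the family, and look for a part of the correction that is shared by many of them. If the shared part cannot be enlarged, the remaining parts are spread, and the chain absorbs one of them in each direction. This produces two nested members.

**Lemma 5.** *Let $r,g,M$ be as in Theorem 1, and let $n\ge gM$. Suppose that a random family $r$-covers each $X$ with $|X|\le n/g$ with probability at least $1/2$. Then some realization of the family has gap at least $3n/M$.*

*Proof.* **Parameters.** Put
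$$\lambda=g\,2^{2r+4},\qquad \Lambda=g^2\,2^{3r+11},\qquad h=\Bigl\lfloor\frac n{gM}\Bigr\rfloor\ge\frac n{2gM}.$$
Then $M=(4\Lambda)^{2^r}$. For $j\ge0$ define
$$q_j=\Lambda M(4\Lambda)^{-2^j},\qquad u_j=\frac{q_j}4,\qquad \kappa_j=\frac{\Lambda M}{4q_j}.$$
We have $q_0=M/4$ and $q_{j+1}=q_j^2/(\Lambda M)$. The $q_j$ decrease, so
$$q_{j+i}\le q_j(4\kappa_j)^{-i}\le u_j\kappa_j^{-i}\qquad\text{for all } i\ge1. \tag{3.1}$$

For $j\le r$, the number $q_j$ is a positive multiple of $\Lambda$, which is a multiple of $4\lambda$. Hence $u_j$ and $y_j=hu_j/\lambda$ are positive integers. Using $r\le2^{r-1}$, we get
$$\frac{8rn}{y_j}\le\frac{64rg\lambda M}{q_j}\le\kappa_j. \tag{3.2}$$

Finally,
$$\log M+r+3\le2^r(2\log g+3r+15)\le11gr2^r<0.4\lambda.$$
Since $\log(4/3)>0.4$, this gives
$$2^{r+1}M(3/4)^\lambda\le1/4. \tag{3.3}$$

**The chain.** Order $[n]$ uniformly at random. For $0\le m\le M$, let $X_m$ be the set of the first $mh$ points, so that $|X_m|\le n/g$. Let $T$ be the set of $m\in[M]$ for which $X_m$ is $r$-covered.

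By averaging, we can fix a realization $\mathcal F$ for which $\mathbb E|T|\ge M/2$, the expectation being over the order. As $|T|\le M$, we have $|T|\ge M/4$ with probability at least $1/3$.

For each $r$-covered set $X$, fix in advance a member $A(X)\in\mathcal F$ within $r$ of $X$. For $m\in T$ write
$$A_m=A(X_m),\qquad P_m=A_m\setminus X_m,\qquad D_m=X_m\setminus A_m.$$
These three sets depend on $X_m$ only.

A *pattern* is a pair $K=(K^+,K^-)$ of subsets of $[n]$. Its size is $|K|=|K^+|+|K^-|$. Let
$$T_K=\{m\in T \;:\; K^+\subseteq P_m,\ K^-\subseteq D_m\}.$$
Each $m$ belongs to $T_K$ for at most $2^r$ patterns $K$, and all of them have size at most $r$.

**Failures.** Let $|K|=j\le r$. We say that $(m,K)$ is a *forward failure* if both of the following hold:

- $m$ is the $u_j$-th smallest element of $T_K$, $m+u_j\le M$, and the list $(P_a\setminus K^+)_{a\in T_K,\,a\le m}$ is $\kappa_j$-spread;
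- no entry of this list is contained in $X_{m+u_j}$.

The first condition, and the list itself, are determined by the first $mh$ points of the order. Given those points, at most $2^r$ patterns satisfy it. For each such pattern, Lemma 4 applies with $y=y_j$ by (3.2), and bounds the probability of the second condition by $(3/4)^\lambda$.

We say that $(m,K)$ is a *backward failure* if both of the following hold:

- $m$ is the $u_j$-th largest element of $T_K$, $m-u_j\ge0$, and the list $(D_b\setminus K^-)_{b\in T_K,\,b\ge m}$ is $\kappa_j$-spread;
- every entry of this list meets $X_{m-u_j}$.

Here the first condition and the list are determined by the last $n-mh$ points. Lemma 4, applied to the reversed order, gives the same bound.

By (3.3), the probability that any failure occurs is at most $1/4<1/3$. We can therefore fix an order with $|T|\ge q_0$ and no failure.

**Two nested members.** Choose a pattern $K$ of largest size subject to $|T_K|\ge q_{|K|}$. The empty pattern satisfies this condition, so $K$ exists, and $j=|K|\le r$. Write $u=u_j$. Let $m^-$ be the $u$-th smallest and $m^+$ the $u$-th largest element of $T_K$. Since $|T_K|\ge4u$, we have
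$$m^-+u<m^+-u.$$

Consider the list $(P_a\setminus K^+)_{a\in T_K,\,a\le m^-}$. Suppose that a nonempty set $L$ is contained in one of its entries. Then $K'=(K^+\cup L,K^-)$ has size $j+|L|$, and the index of every entry containing $L$ belongs to $T_{K'}$. By the maximality of $K$ and (3.1), the number of these entries is less than $q_{j+|L|}\le u\kappa_j^{-|L|}$. So the list is $\kappa_j$-spread. The same argument, with $K'=(K^+,K^-\cup L)$, applies to the list $(D_b\setminus K^-)_{b\in T_K,\,b\ge m^+}$.

Put $Y=X_{m^-+u}$, which is a subset of $X_{m^+-u}$. As there is no failure, there are $a,b\in T_K$ with $a\le m^-$ and $b\ge m^+$ such that
$$P_a\setminus K^+\subseteq Y\qquad\text{and}\qquad(D_b\setminus K^-)\cap Y=\emptyset.$$
We claim that
$$A_a\ \subseteq\ (Y\setminus K^-)\cup K^+\ \subseteq\ A_b.$$
For the first inclusion, note that $A_a\subseteq X_a\cup P_a\subseteq Y\cup K^+$, and that $A_a$ is disjoint from $K^-\subseteq D_a$. For the second, note that $K^+\subseteq P_b\subseteq A_b$, and that every point of $Y\setminus K^-$ lies in $X_b\setminus D_b\subseteq A_b$.

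Since $b-a>2u$ and $u\ge\Lambda/4\ge2r$, we conclude that
$$|A_b\setminus A_a|\ge2uh-2r\ge uh\ge\frac{\Lambda n}{8gM}\ge\frac{3n}M.\qquad\square$$

*Proof of Theorem 1.* If $n<gM$, there is nothing to prove. Otherwise, apply Lemma 5 to the range of the method. Some method in the support has a range of gap at least $3n/M$, so $t\ge n/M$ by Lemma 3. Hence $N<gM$ in both cases.

Taking logarithms gives $\log N<2^r(3\log g+3r+13)$. Thus either $r\ge\log\log N$, or
$$r>\log\log N-\log(3\log g+3\log\log N+13).\qquad\square$$

**Remark 1.** *A method satisfying $(\mathrm R_0)$ also satisfies $(\mathrm R_1)$, so Theorem 1 covers it. For deterministic methods with $r=0$, Lemma 3 with $A=\emptyset$ gives the explicit bound $3t\ge\lfloor n/2\rfloor$. This contains the impossibility theorem of [15] for every $n\ge4$.*

*Apart from $d_A$ and $d_B$, the proof of Lemma 3 uses only point sets on the line. Theorem 1 therefore also holds for methods defined only on Euclidean data of a fixed dimension.*

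#### 3.2.2 (SI), ($\mathrm R_r$), ($\mathrm C_t$) and (E) are consistent for larger $r$

**Theorem 2.** *Let $N=n/(t+1)$.*

**(a)** *If $N>16$, there is a deterministic method satisfying (SI), $(\mathrm C_t)$, (E) and $(\mathrm R_r)$ with*
$$r=3\bigl\lceil\log_3(\log\lceil N\rceil-3)\bigr\rceil+5\ \le\ 3\log_3\log N+8.$$

**(b)** *If $N$ exceeds an absolute constant, there is a randomized method that satisfies (SI), $(\mathrm C_t)$ and (E), and satisfies $(\mathrm R_r)$ with confidence $1-O(\log\log N/\log N)$ for*
$$r=\log\log N+O(\log\log\log N).$$

Together, Theorems 1 and 2 determine the least $r$ compatible with ($\mathrm{SI}_t$) and ($\mathrm C_t$) as $N\to\infty$. For deterministic methods it lies between $(1-o(1))\log\log N$ and $(3/\log3+o(1))\log\log N$, where $3/\log 3<1.9$. For randomized methods with confidence $1/2$ it is $\log\log N\pm O(\log\log\log N)$.

To prove Theorem 2, we first turn families of small gap into methods. We then construct one family for each part.

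#### 3.2.3 From families to methods

Let $\mathcal F$ be a nonempty family whose members have between $1$ and $n-2$ elements. For each point $e$ that lies in no member, add $\{e\}$ to $\mathcal F$. The new sets are incomparable with all other members, so the gap is unchanged. Every point now lies in some member.

For $A\in\mathcal F$ and $p>0$, let $c_p(A,d)$ be the sum of $d(i,j)^p$ over the inlier pairs of $A$. As a function of $p$, the difference $c_p(A,d)-c_p(B,d)$ is a finite linear combination of exponentials. It is therefore identically zero, or has a constant nonzero sign for large $p$.

Let $\mathsf{lexdiam}(d)$ be the member minimizing $c_p(\cdot,d)$ for all large $p$, with ties broken by a fixed order on $\mathcal F$. In particular, this member minimizes the diameter of the inliers.

Call $A\in\mathcal F$ *separated* under $d$ if each of its inlier pairs is strictly shorter than each of the other pairs. Define
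$$\mathsf{select}_{\mathcal F}(d)=\begin{cases}\text{the smallest separated member},&\text{if there is a separated member},\\ \mathsf{lexdiam}(d),&\text{otherwise.}\end{cases}$$

**Observation 6.** *If $\operatorname{gap}(\mathcal F)\le t$, then $\mathsf{select}_{\mathcal F}$ is well defined, satisfies (SI), $(\mathrm C_t)$ and (E), and has range $\mathcal F$.*

*Proof.* Each member has at least two inliers. Hence, if all inlier pairs of $B$ are inlier pairs of $A$, then $A\subseteq B$. This has two consequences.

1. Any two separated members are nested, because the inlier pairs of each are all the pairs below some distance threshold. So the method is well defined.
2. Any separated member $A$ is contained in $\mathsf{lexdiam}(d)$, because the inlier diameter of $\mathsf{lexdiam}(d)$ is at most that of $A$.

Scaling affects neither separation nor the comparison of costs, so (SI) holds.

For the range, fix $A\in\mathcal F$. Give its inlier pairs distance $1$ and all other pairs distance $2$. This is a metric, and $A$ is its only separated member.

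For (E), let $e$ satisfy the hypothesis of the axiom, and let $A$ be a member with $e\notin A$. Take an inlier $i\ne e$ of $A$ and a point $j\in A$. Since $d(i,j)<d(e,i)$, the set $A$ is not separated. A member containing $e$ has inlier diameter less than $d(e,i)$, so $A\ne\mathsf{lexdiam}(d)$. Thus $A$ is not the output.

For ($\mathrm C_t$), let $A=\mathsf{select}_{\mathcal F}(d)$ and let $d'$ be an $A$-consistent transformation of $d$. If $A$ is separated under $d$, it remains separated under $d'$. The new output is then a subset of $A$ by consequence 1.

Otherwise $A=\mathsf{lexdiam}(d)$. For every $B\in\mathcal F$ and $p>0$,
$$c_p(B,d')-c_p(A,d')\ \ge\ c_p(B,d)-c_p(A,d).$$
Indeed, common inlier pairs cancel, those of $B$ alone do not shrink, and those of $A$ alone do not grow. Hence $\mathsf{lexdiam}(d')=A$, and the new output is a subset of $A$ by consequence 2.

In both cases the new output is a member of $\mathcal F$ contained in $A$, so it is within $t$ of $A$. □

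The definition of $\mathsf{select}_{\mathcal F}$ and this proof apply unchanged to data with repeated points.

#### 3.2.4 A deterministic family

We reserve a set of points, called a *register*, whose labels record an integer. Any value can be written by changing few labels, and nested sets cannot record different values.

**Lemma 7.** *Let $V>16$ be an integer and $k=\lceil\log_3(\log V-3)\rceil$. There are a set $\Gamma$ with $|\Gamma|<V$ and families $\mathcal G_0,\dots,\mathcal G_{V-1}$ of subsets of $\Gamma$ with the following properties.*

1. *If $Y\in\mathcal G_v$, $Y'\in\mathcal G_{v'}$ and $Y\subseteq Y'$, then $Y=Y'$ and $v=v'$.*
2. *Each $\mathcal G_v$ $(3k+5)$-covers every subset of $\Gamma$.*
3. *Each member of each $\mathcal G_v$ is nonempty and omits at least two points of $\Gamma$.*

*Proof.* Put $b_j=3^j+1$, so that $3b_j=b_{j+1}+2$. Let $\Gamma$ be the disjoint union of a five-point set $\Gamma_*$ and layers $\Gamma_0,\dots,\Gamma_{k-1}$. The layer $\Gamma_j$ consists of three disjoint copies of $\mathbb F_2^{b_j}\setminus\{0\}$. Induction on $j$ gives
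$$5+|\Gamma_0|+\dots+|\Gamma_j|<2^{b_j+2}.$$
In particular $|\Gamma|<2^{3^{k-1}+3}<V$.

For $Y\subseteq\Gamma$, let $w_j(Y)=|Y\cap\Gamma_j|$. In each of the three copies in $\Gamma_j$, add up the vectors that belong to $Y$. Concatenate the three sums and read the result as an integer $s_j(Y)\in\{0,\dots,2^{3b_j}-1\}$. Changing the label of at most one point in a copy can give its sum any prescribed value. Hence three changes in $\Gamma_j$ can give $s_j$ any prescribed value.

Let $H_0,\dots,H_9$ be the two-element subsets of $\Gamma_*$, and note that $|\Gamma_0|=9$. Let $\mathcal G_v$ consist of the sets $Y$ with
$$Y\cap\Gamma_*=H_{w_0(Y)},\qquad s_j(Y)=w_{j+1}(Y)\ \ (0\le j\le k-2),\qquad s_{k-1}(Y)=v.$$
The required values are in range, since $w_{j+1}(Y)<2^{b_{j+1}+2}=2^{3b_j}$ and $v<V\le2^{3b_{k-1}}$. Property 3 follows from the first condition.

For property 2, adjust the layers in the order $\Gamma_{k-1},\dots,\Gamma_0$, and then adjust $\Gamma_*$. Each layer needs at most three changes, and $\Gamma_*$ needs at most five.

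For property 1, the sets $Y\cap\Gamma_*\subseteq Y'\cap\Gamma_*$ both have two elements, so they coincide. This gives $w_0(Y)=w_0(Y')$. Whenever $w_j(Y)=w_j(Y')$, the inclusion $Y\subseteq Y'$ forces the two sets to agree on $\Gamma_j$, and so $s_j(Y)=s_j(Y')$. By induction they agree on all layers, and $v=v'$. □

*Proof of Theorem 2(a).* Apply Lemma 7 with $V=\lceil N\rceil\le n$, and identify $\Gamma$ with a subset of $[n]$. Put $U=[n]\setminus\Gamma$ and
$$v(A)=\Bigl\lfloor\frac{|A\cap U|}{t+1}\Bigr\rfloor<N. \tag{3.4}$$
Let $\mathcal F_1=\{A\subseteq[n] : A\cap\Gamma\in\mathcal G_{v(A)}\}$.

Nested members of $\mathcal F_1$ agree on $\Gamma$ and have the same value $v$, so they differ in at most $t$ points. Any set can be turned into a member by changing at most $3k+5$ labels in $\Gamma$. All members have between $1$ and $n-2$ elements. Observation 6 now gives the required method. □

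#### 3.2.5 A random family

In Lemma 7, three changes roughly triple the number of recorded digits. With randomness, one change can roughly double it, which is the rate appearing in Lemma 5.

*Proof of Theorem 2(b).* **Construction.** Put
$$J=\lceil\log\log N\rceil,\qquad \varepsilon=2^{-J},\qquad \ell_j=3J+2^j,\qquad \omega_j=\varepsilon2^{\ell_j}=2^{2J+2^j}.$$
Take a register $\Gamma\subseteq[n]$ from Lemma 7 with $V=2^{4J+2}$. Writing a value into it takes $\rho=O(\log J)$ changes. Let $U=[n]\setminus\Gamma$ and $\nu=|U|$, and define $v(A)$ by (3.4). Since $|\Gamma|<64(\log N)^4$ and $n\ge N$, for large $N$ we have $J\ge3$, $\nu\ge3n/4$ and $J\le\nu/12$.

An integer $0\le v<N$ has $b\le2^J$ binary digits. Its *header* consists of $b$ and its first $\min(b,\ell_0)$ digits. There are at most $V$ headers, and we identify them with values of the register. We call stage $j\ge0$ *active* for $v$ if $\ell_j<b$. At most $J$ stages are active.

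For every $b\le2^J$, every $j$ with $\ell_j<b$, and every integer $\sigma$ with exactly $\ell_j$ digits, put
$$y=\sigma\,2^{b-\ell_j}(t+1),\qquad \tau=\bigl\lceil\varepsilon(\nu/y)^{\omega_j}\bigr\rceil,$$
and draw a list of $\tau$ *terms*. A term is a sequence of $\omega_j$ uniform points of $U$, together with a uniform binary *tag* of length $\min(2^j,b-\ell_j)$. All these choices are independent. A term *lies in* a set if all its points do.

For a value $v$ and an active stage $j$, the *list of stage $j$* is the one indexed by $b$, $j$ and the first $\ell_j$ digits of $v$. The *correct tag* is the string of digits of $v$ in positions $\ell_j+1,\dots,\min(\ell_{j+1},b)$.

Let $\mathcal F_2$ consist of the sets $A$ that satisfy the following two conditions for $v=v(A)$:

- $A\cap\Gamma$ records the header of $v$;
- at every active stage, exactly one term of the list lies in $A$, and it has the correct tag.

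This family is nonempty, since no stage is active for $v=0$. Its members have between $1$ and $n-2$ elements.

**The gap is always at most $t$.** Let $A\subseteq A'$ be members. By Lemma 7 they agree on $\Gamma$, and their values have the same header.

Suppose that the values share their first $\ell_j$ digits and that stage $j$ is active. Then both sets use the same list at that stage. The unique term lying in $A$ also lies in $A'$, so the two correct tags agree. By induction $v(A)=v(A')$, and hence $|A'\setminus A|\le t$.

**Covering.** Fix $X$ with $|X|\le n/2$. Put
$$x=|X\cap U|\le2\nu/3,\qquad v=\lfloor(x+J)/(t+1)\rfloor.$$
We will add $J$ points of $U$ to $X$ and then write the header of $v$.

Consider an active stage $j$ for $v$, and write $\ell=\ell_j$ and $\omega=\omega_j$. Let $y$ and $\tau$ be the parameters of its list. The definition of $y$ gives
$$2^\ell\le y\le x+J<y\,(1+2^{1-\ell}).$$
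It follows that
$$\Bigl(\frac xy\Bigr)^\omega\ge1-J\varepsilon\ge\frac12\qquad\text{and}\qquad\Bigl(\frac{x+J}y\Bigr)^\omega\le e^{2\varepsilon}\le2. \tag{3.5}$$
Also $y\le3\nu/4$ and $\omega\ge4^J$, so $(y/\nu)^\omega\le\varepsilon$. Therefore
$$\varepsilon\le\tau\,(y/\nu)^\omega\le2\varepsilon. \tag{3.6}$$

Call a term *useful* if it has the correct tag and exactly one entry of its sequence lies outside $X$. Let $\pi$ be the probability that a given term is useful. Tags have at least one digit, so $\pi\le1/2$. Using $x\le2\nu/3$, the identity $\omega2^{-2^j}=\varepsilon^{-2}$ and (3.5), we obtain
$$\pi\ \ge\ \omega\Bigl(\frac x\nu\Bigr)^{\omega-1}\Bigl(1-\frac x\nu\Bigr)2^{-2^j}\ \ge\ \frac1{2\varepsilon^2}\Bigl(\frac x\nu\Bigr)^\omega\ \ge\ \frac1{4\varepsilon^2}\Bigl(\frac y\nu\Bigr)^\omega.$$
By (3.6), $\tau\pi\ge1/(4\varepsilon)$. The list thus has no useful term with probability at most $e^{-1/(4\varepsilon)}\le4\varepsilon$.

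Now suppose that the list of every active stage has a useful term. Condition on the position and content of the first useful term in each of these lists. Using only this information, choose $X'\subseteq U$ of size exactly $x+J$ that contains $X\cap U$ and the missing point of each chosen term.

Each other term in these lists either has its original distribution or is conditioned on not being useful. By $\pi\le1/2$ and (3.5), it lies in $X'$ with probability at most
$$2\Bigl(\frac{x+J}\nu\Bigr)^\omega\le4\Bigl(\frac y\nu\Bigr)^\omega.$$
By (3.6), the probability that a given list has a second term lying in $X'$ is at most $8\varepsilon$.

Hence, with probability at least $1-12J\varepsilon$, at every active stage the chosen term is the only one lying in $X'$. In that case, change at most $\rho$ labels of $X\cap\Gamma$ to obtain a set $Y\subseteq\Gamma$ recording the header of $v$. Then $v(X'\cup Y)=v$, so $X'\cup Y$ is a member of $\mathcal F_2$ within $J+\rho$ of $X$.

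Since $\varepsilon\le1/\log N$, applying Observation 6 to each realization of $\mathcal F_2$ completes the proof. □

**Remark 2.** *Permutation Invariance cannot be added to Theorem 2 for large $N$. Under (PI), the output on the metric with all distances equal is $\emptyset$ or $[n]$. By Lemma 3, either all outputs have size at most $3t$, or all have size at least $n-3t$. Thus $(\mathrm{SI}_t)$, $(\mathrm C_t)$, $(\mathrm R_r)$ and (PI) together imply $r+3t\ge\lfloor n/2\rfloor$.*

**Remark 3.** *Theorem 2 of [15] includes the assertion that (C), (R) and (E) can hold together. That case needs a correction, because (R) includes the empty set. Suppose that $f(d)=\emptyset$, and let $d'$ be a sufficiently small multiple of a metric with an exile point. Then $d'$ is an $\emptyset$-consistent transformation of $d$, so (C) requires $f(d')=\emptyset$, whereas (E) forbids it. Our Theorem 2 shows that $O(\log\log n)$ errors in Richness make these axioms compatible, even together with (SI).*

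Table 3.1 summarizes the two methods.

| | (SI) | ($\mathrm C_t$) | (E) | (PI) | Error in Richness |
|---|---|---|---|---|---|
| $\mathsf{select}_{\mathcal F_1}$ | ✔ | ✔ | ✔ | ✗ | at most $3\log_3\log N+8$ |
| $\mathsf{select}_{\mathcal F_2}$ | ✔ | ✔ | ✔ | ✗ | $\log\log N+O(\log\log\log N)$, with confidence $1-o(1)$ |

Table 3.1: Properties of the two methods for large $N=n/(t+1)$.

## 4 Conclusion

The conflict between Scale Invariance, Richness and Consistency persists under any fixed error in Richness, unless one of the other two axioms fails on a constant fraction of the points. It disappears once the error in Richness reaches order $\log\log(n/(t+1))$.

We determined the leading constant for randomized methods. For deterministic methods it remains open, between $1$ and $3/\log_23$. The constants in Theorem 1 are large and were not optimized, so that bound is of asymptotic interest. Our methods optimize over large families of sets, and we make no claim about their running time. It would be useful to know whether the guarantees of Theorem 2 can be achieved in polynomial time.
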